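# The Calibration–Risk Trade-off: Minimax Rates, a Phase Transition, and Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicalibration is usually imposed by post-processing a predictor that is already accurate, and experiments suggest that doing so costs accuracy. We determine how much must be lost. Given $N$ observations and a tolerance $\alpha$ on the expected multicalibration error, we find, up to logarithmic factors, the smallest increase in risk that any procedure can guarantee. The results cover smooth, strongly convex risks, including mean and quantile regression.

The trade-off has a jump. Just below $\alpha=N^{-1/3}$, even ordinary calibration costs $N^{-2/3}$. Just above it, full multicalibration costs only $N^{-4/3}$. Thus the optimal multicalibration rate can be attained with an added risk of $o(1/N)$. The upper bound comes from a boosting algorithm that starts with far more buckets than it can estimate and halves their number in each round. Every update gains enough to pay for the next coarsening, and a validation statistic decides when to stop. We also show that the risk constraint separates deterministic from randomized predictors.

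## 1. Introduction

A multicalibrated predictor is unbiased conditionally on its own prediction within every group of a given family (Hébert-Johnson et al., 2018). This property supports downstream loss minimization (Gopalan et al., 2022), inference under covariate shift (Kim et al., 2022) and group-conditional coverage (Jung et al., 2023). It is commonly obtained by applying multicalibration boosting (MCBoost) to a model that was trained for accuracy.

At the population level, boosting updates reduce the risk (Globus-Harris et al., 2023). Finite samples behave differently. In the experiments of Ye and Li (2026), finer groups and buckets can raise the test risk. They describe this as a calibration–risk trade-off and identify early stopping as the means of controlling it. Their findings leave open whether every procedure faces such a trade-off, how large it is, and whether early stopping can be optimal.

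A familiar calculation suggests an answer. Discretizing to $M$ buckets costs $M^{-2}$, and estimating their corrections costs $M/N$, for a total of at least $N^{-2/3}$. We show that this answer is right only at tolerances where multicalibration is in general impossible. At larger tolerances the true cost is at most the square of this quantity, up to logarithmic factors.

### 1.1 This paper

The table gives the minimax increase in risk over an arbitrary initial predictor. Logarithmic factors in $N$ and in the number of groups are omitted.

| Tolerance | Deterministic predictor | Randomized predictor |
|---|---|---|
| $N^{-1/2}\ll\alpha\ll N^{-1/3}$ (ordinary calibration) | $(N\alpha^2)^{-2}$ | $(N\alpha^2)^{-2}$ |
| $N^{-1/3}\ll\alpha\le N^{-1/4}$ | $(N\alpha^2)^{-4}$ | $(N\alpha^2)^{-4}$ |
| $N^{-1/4}\le\alpha\ll1$ | $N^{-5/2}\alpha^{-2}$ | $N^{-3}\alpha^{-4}$ |

Our contributions are the following.

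**I. Multicalibration with fourth-order added risk.** With $\widetilde O(\alpha^{-3})$ observations, the number needed for multicalibration alone, we obtain a deterministic $\alpha$-multicalibrated predictor and raise the risk by at most $\alpha^4$.

**II. Matching lower bounds and a phase transition.** Every entry of the table is unimprovable, even with a single group. The exponent jumps from $2/3$ to $4/3$ at $\alpha\approx N^{-1/3}$.

**III. Optimality of early stopping.** Our algorithm loses accuracy only when it stops in its first round. Whenever it detects miscalibration, its output is more accurate than the initial predictor. Above the transition, the whole price comes from making calibration testable.

**IV. The role of randomization.** Randomized predictors have a polynomial advantage when $\alpha\gg N^{-1/4}$, and none at smaller tolerances.

Section 2 presents the framework and the algorithm, and Section 3 states the results. All proofs are in the appendices.

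### 1.2 Related work

Collina et al. (2026) proved that multicalibration has sample complexity $\widetilde\Theta(\alpha^{-3})$. Noarov and Roth (2026) attained this rate with deterministic predictors, and Okoroafor (2026) attained it with an empirical risk minimization oracle.

Our question is closest to online recalibration (Kuleshov and Ermon, 2017; Okoroafor et al., 2024). Hu, Tian and Yang (2026) obtain calibration error $\alpha$ and excess loss $\alpha^2$ in $O(\alpha^{-3})$ rounds, and they prove that this horizon is necessary. With independent observations, we improve $\alpha^2$ to $\alpha^4$, allow groups, and determine the rest of the curve. The exponent $2/3$ also appears in batch recalibration (Sun et al., 2023; Li and Yang, 2026). The benchmark there is the best recalibration map, whereas ours is the initial predictor.

We use several known tools. Squared calibration error can be tested without estimating each bucket (Kumar et al., 2019; Lee et al., 2023). Our bucket weights adapt the flattening method of Diakonikolas and Kane (2016). The hard distributions adapt those of Paninski (2008), Batu et al. (2013) and Chan et al. (2014). Our terminal step combines forecast hedging (Foster and Hart, 2021; Gupta et al., 2022), second-order multiplicative weights (Cesa-Bianchi et al., 2007), quadratic tests as in Hu, Tian and Yang, and the derandomization strategy of Noarov and Roth. The main new ingredients are the self-financing coarsening scheme and the link it gives between added risk and testing.

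## 2. Multicalibration and the coarsening MCBoost framework

Let $X$ take values in a Borel set $\mathcal X\subseteq\mathbb R^d$. A predictor is a measurable map $f:\mathcal X\to[0,1]$. Given a loss $L(y,u)$ with score $s(y,u)$, its risk is $\mathcal L(f)=\mathbb E L(Y,f(X))$. A *randomized* predictor is a function of $(X,\xi)$, where $\xi$ is uniform on $[0,1)$ and is drawn afresh for each prediction. Expectations then include $\xi$.

Let $\mathcal H$ be a finite class of measurable functions $\mathcal X\to[-1,1]$, such as group indicators.

**Definition 1.** The multicalibration error of $f$ is
$$\mathrm{MC}(f)=\max_{h\in\mathcal H}\ \sup_{\phi:[0,1]\to[-1,1]}\big|\mathbb E[h(X)\phi(f(X))s(Y,f(X))]\big|,$$
where $\phi$ is measurable.

Ordinary calibration is the case $\mathcal H=\{1\}$. If $f$ has finitely many values, write
$$p_v=\mathbb P(f(X)=v),\qquad a_v(h)=\mathbb E[h(X)s(Y,v)\mathbf 1\{f(X)=v\}].$$
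Then $\mathrm{MC}(f)=\max_h\sum_v|a_v(h)|$, the expected calibration error used by Collina et al. (2026). Hats denote empirical versions of these quantities.

A procedure receives a fixed initial predictor $f^{(0)}$ and $N$ independent observations. It may use random numbers even when its output is a deterministic predictor.

**Definition 2.** A procedure is $(\alpha,\varepsilon,\delta)$-*valid* if, for every distribution satisfying Condition 1 below, its output satisfies
$$\mathrm{MC}(\widetilde f)\le\alpha\quad\text{and}\quad\mathcal L(\widetilde f)\le\mathcal L(f^{(0)})+\varepsilon$$
with probability at least $1-\delta$.

To describe the algorithm, fix a sufficiently large constant $K$ and put
$$\ell=\lceil\log(N/\delta)\rceil,\qquad k=\lceil\log(2|\mathcal H|)\rceil,\qquad n=\lfloor N/(Kk\ell^2)\rfloor.$$
Let $M_1$ be the largest power of two with
$$M_1\le\min\{(n\alpha^2/K)^2,\ n^{3/2}\alpha^2/K\}.\tag{1}$$
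Set $M_b=2^{1-b}M_1$ and $m_b=\min\{n,M_b\}$. Choose $B$ so that $M_B$ is the smallest power of two that is at least $K^2\ell/\alpha$. Let $\mathcal P$ denote clipping to $[0,1]$.

There are two subroutines. $\mathrm{Round}(f,M)$ reduces $f$ to at most $M$ values (Lemma 3). $\mathrm{Finish}(f,M)$ multicalibrates on a grid of mesh $1/M$ (Lemma 4).

> **Algorithm 1: Coarsening MCBoost.** Every step uses fresh observations.
>
> Set $f^{(1)}=\mathrm{Round}(f^{(0)},M_1)$. For $b=1,\dots,B$, take the level sets of $f^{(b)}$ as buckets and proceed as follows.
>
> 1. **Weight.** Compute $\widehat p_v$ from $O(m_b\ell)$ observations, and set $w_v=(1+2m_b\widehat p_v)^{-1}$.
> 2. **Audit.** Compute $\widehat a_v(h)$ on a calibration block and $\widehat a'_v(h)$ on a validation block, each of size $n$. Let $\Delta_h$ be the median of $O(k\ell)$ independent copies of $\sum_vw_v\widehat a_v(h)\widehat a'_v(h)$.
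> 3. **Stop early.** If $\max_h\Delta_h\le\alpha^2/(12M_b)$, return $f^{(b)}$.
> 4. **Update.** Select $h$ maximizing $\Delta_h$, and recompute $\widehat a_v(h)$ from $n\ell$ observations. With $\eta_b=K\ell/(\alpha^2m_b)$ and $v=f^{(b)}(x)$, set
> $$f^+(x)=\mathcal P\big(v-\eta_b\,w_v\,\widehat a_v(h)\,h(x)\big).$$
> 5. **Coarsen.** If $b<B$, set $f^{(b+1)}=\mathrm{Round}(f^+,M_{b+1})$. Otherwise return $\mathrm{Finish}(f^+,M_B)$.

The calibration–validation structure is that of Ye and Li (2026). The difference lies in the resolution: the early rounds use so many buckets that individual corrections are mostly noise.

### 2.1 A motivating example: noisy updates can pay for coarsening

The following heuristic explains the rates and is not used in the proofs. Consider squared loss and $M\gg N\alpha^2$ equally spaced, equally likely values, each with bias $\pm\alpha$.

No individual bias can be estimated. Nevertheless, moving each value a fraction $t$ of the way toward its sample mean changes the risk by about $-t\alpha^2+t^2M/N$. The best $t$ gains $N\alpha^4/M$, while merging neighboring values costs $M^{-2}$. The gain covers the cost at all resolutions $M\gtrsim N\alpha^2$ exactly when $N\gtrsim\alpha^{-3}$.

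If there is no bias, the same step is harmful. One must therefore detect the bias first, which is possible when $M\lesssim(N\alpha^2)^2$. The initial rounding to this resolution costs $(N\alpha^2)^{-4}$, and it is the only cost that may go unrepaid.

## 3. Theory of the trade-off and its implications

Fix $0<\mu\le\Lambda$. Call a law $\nu$ of $Y$ *admissible* if $g_\nu(u)=\mathbb E_\nu s(Y,u)$ is the derivative of $\mathbb E_\nu L(Y,u)$ on $[0,1]$ and satisfies
$$g_\nu(0)\le0\le g_\nu(1),\qquad \mu(u-v)\le g_\nu(u)-g_\nu(v)\le\Lambda(u-v)\quad(v\le u).$$
Mixtures of admissible laws are admissible.

**Condition 1.** We have $|s|\le1$, the risks are finite, and the law of $Y$ given $X=x$ is admissible for every $x$.

The next condition is needed only for the lower bounds.

**Condition 2.** There is $\sigma>0$ such that, for each $v\in[1/4,3/4]$, there are admissible laws $\nu_v^\pm$ with $g_{\nu_v^\pm}(v)=\pm\sigma$.

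**Example 1 (Mean regression).** For squared loss with $Y\in[0,1]$, take $s(y,u)=u-y$ and $\mu=\Lambda=1$. Condition 2 holds with $\sigma=1/4$ and $\nu_v^\pm=\mathrm{Bernoulli}(v\mp1/4)$.

**Example 2 (Quantile regression).** For pinball loss, $s(y,u)=\mathbf 1\{y\le u\}-\tau$. A law on $[0,1]$ with density between $\mu$ and $\Lambda$ is admissible. Put $\sigma=\min\{\tau,1-\tau\}/2$. Spreading mass $\tau\pm\sigma$ uniformly on $[0,v]$ and the rest uniformly on $(v,1]$ verifies Condition 2 whenever $\mu\le\sigma$ and $\Lambda\ge4$.

**Notation.** Throughout, $\alpha,\delta\in(0,1/2)$. Positive constants $c,C$ depend only on $\mu,\Lambda,\sigma$ and may change between occurrences. Define
$$\varepsilon_{\rm det}(N,\alpha)=\max\{(N\alpha^2)^{-4},\,N^{-5/2}\alpha^{-2}\},\qquad \varepsilon_{\rm ran}(N,\alpha)=\max\{(N\alpha^2)^{-4},\,N^{-3}\alpha^{-4}\}.$$
In both expressions, the first term is the maximum exactly when $N\alpha^4\le1$.

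### 3.1 Finite-sample guarantees

**Theorem 1 (Upper bound).** Assume Condition 1 and $N\ge Ck\ell^4\alpha^{-3}$. Algorithm 1 uses at most $N$ observations and a number of operations polynomial in $N$ and $|\mathcal H|$. With probability at least $1-\delta$, its deterministic output has the following properties.

(i) $\mathrm{MC}(\widetilde f)\le\alpha$ and $\mathcal L(\widetilde f)-\mathcal L(f^{(0)})\le C\ell^9\,\varepsilon_{\rm det}(N/k,\alpha)$.

(ii) Unless the algorithm stops early in round $1$, $\mathcal L(\widetilde f)<\mathcal L(f^{(0)})$.

Changing only the first rounding gives two further procedures.

(iii) A version with randomized output is valid with $\varepsilon=C\ell^8\,\varepsilon_{\rm ran}(N/k,\alpha)$.

(iv) If $f^{(0)}$ takes values in a known set of at most $M_1$ points, the version that omits the first rounding is valid with $\varepsilon=0$.

Taking $\alpha=\widetilde\Theta(N^{-1/3})$ gives added risk $\widetilde O(N^{-4/3})$. Any excess-risk guarantee of order $1/N$ or larger for $f^{(0)}$ therefore survives rate-optimal multicalibration, including its leading constant. The initial model need not be correctly specified.

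### 3.2 Lower bounds and the phase transition

**Theorem 2 (Lower bound).** Assume $|s|\le1$ and Condition 2. Let $\mathcal X=[0,1]$, $f^{(0)}(x)=x$ and $1\in\mathcal H$. Suppose that $\alpha\le c$ and $N\alpha^2\ge1$. Every $(\alpha,\varepsilon,1/10)$-valid procedure, even one with randomized output, satisfies:

(i) $\varepsilon\ge c(N\alpha^2)^{-2}$ if $N\alpha^3\le c$;

(ii) $\varepsilon\ge c\,\varepsilon_{\rm ran}(N,\alpha)$;

(iii) $\varepsilon\ge c\,\varepsilon_{\rm det}(N,\alpha)$ if its output is deterministic.

Below the transition, a form of histogram binning matches (i).

**Proposition 1.** Assume Condition 1, $\mathcal H=\{1\}$ and $C\ell\alpha^{-2}\le N\le\alpha^{-3}$. There is a valid procedure with deterministic output and $\varepsilon=C\ell^3(N\alpha^2)^{-2}$.

Inverting the bounds gives the sample complexity.

**Corollary 1.** Under Conditions 1 and 2, let $0<\varepsilon\le\alpha^2\le c$ and $\delta=1/10$. Up to logarithmic factors, the worst-case number of observations needed for validity with deterministic output is
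$$\alpha^{-3}+\alpha^{-2}\varepsilon^{-1/4}+\alpha^{-4/5}\varepsilon^{-2/5}.$$
With randomized output, the last term becomes $\alpha^{-4/3}\varepsilon^{-1/3}$.

**Remark 1.** The sample complexity is flat on the whole range $\alpha^4\le\varepsilon\le\alpha^2$. This plateau is the jump in the table, viewed along the other axis. Randomization matters only when $\varepsilon<\alpha^8$.

**Remark 2.** The upper bounds also apply to calibration over fixed intervals or against smooth functions of the prediction, since these restrict $\phi$ in Definition 1. The lower bounds use the full supremum.

## 4. Discussion

The calibration–risk trade-off is unavoidable, but above the threshold for multicalibration it is smaller than a parametric estimation error. Its size is set by the finest resolution at which calibration can be tested. Early stopping attains this limit because it permits a coarsening only after finding a violation whose correction pays for it.

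We have not optimized constants or logarithmic powers, and we have not evaluated the algorithm numerically. The transition is located only within a polylogarithmic window. Vector-valued predictions, risks without strong convexity, and risk guarantees that hold separately on every group remain open.

## Appendix A. Lemmas for one round

Here "with high probability" (whp) means with conditional probability at least $1-e^{-\ell}\ge1-\delta/N$, given the earlier steps. Constants in Appendices A and B do not depend on $K$. We take $n\le N$ and $m=\min\{n,M\}$.

Write $L_x(u)=\mathbb E[L(Y,u)\mid X=x]$ and $g_x=L_x'$. For $u,v\in[0,1]$ and $z\in\mathbb R$,
$$L_x(\mathcal P(v+z))-L_x(v)\le g_x(v)z+\tfrac\Lambda2z^2,\tag{2}$$
$$L_x(u)-L_x(v)\ge g_x(v)(u-v)+\tfrac\mu2(u-v)^2.\tag{3}$$
Inequality (3) is strong convexity. For (2), extend $g_x$ as a constant beyond each endpoint. The extension is $\Lambda$-Lipschitz, and its signs ensure that clipping does not increase the extended $L_x$.

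Let $f$ have finitely many values. Frequencies computed from $Cm\ell$ observations satisfy, whp,
$$p_v\le2\widehat p_v+1/m\quad\text{for all }v.\tag{4}$$
This follows from Chernoff's bound applied to the fewer than $m$ values with $p_v>1/m$.

Call weights *flat* if $0\le w_v\le1$ and $w_vp_v\le1/m$, and put $S_h=\sum_vw_va_v(h)^2$. On the event (4), the weights of Algorithm 1 are flat. They also satisfy $\sum_v1/w_v\le M+2m\le3M$. Hence Cauchy–Schwarz gives
$$\mathrm{MC}(f)^2\le3M\max_hS_h.\tag{5}$$

**Lemma 1 (Audit).** For flat weights and medians of $Ck\ell$ copies, whp,
$$|\Delta_h-S_h|\le\tfrac12S_h+\frac6{n\sqrt m}\quad\text{for all }h\in\mathcal H.$$

*Proof.* Let $W=\mathrm{diag}(w)$, and let $\Sigma$ be the covariance of the vector $(h(X)s(Y,v)\mathbf 1\{f(X)=v\})_v$. Then $\Sigma\preceq\mathrm{diag}(p)$. One copy of the statistic has mean $S_h$ and variance
$$\frac2na^\top W\Sigma Wa+\frac1{n^2}\operatorname{tr}(W\Sigma W\Sigma)\le\frac{2S_h}{mn}+\frac{\sum_vw_v^2p_v^2}{n^2}\le\frac{2S_h}{mn}+\frac1{mn^2}.$$
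Twice its standard deviation is at most $S_h/2+4/(mn)+2/(n\sqrt m)$. By Chebyshev's inequality, each copy satisfies the claim with probability at least $3/4$. Hoeffding's inequality for the median and a union bound over $h$ finish the proof. ∎

**Lemma 2 (Update).** Fix flat weights, a function $|h|\le1$, and $0<\eta\le m/(8\Lambda)$. Compute $\widehat a_v=\widehat a_v(h)$ from $n\ell$ observations. Then, whp,
$$\Gamma:=-\eta\sum_vw_va_v\widehat a_v+\Lambda\eta^2\sum_vp_vw_v^2\widehat a_v^2\le-\frac{\eta S_h}2+\frac{C(\eta+\eta^2)}{mn}.$$

*Proof.* The first sum is an average of $n\ell$ independent terms. They have mean $S_h$ and second moment at most $S_h/m$. Their absolute values are at most $1/m$, because $|a_v|\le p_v$. By Bernstein's inequality, this sum is at least $3S_h/4-C/(mn)$.

The vector $(\sqrt{p_v}w_v\widehat a_v)_v$ is an average of $n\ell$ independent vectors of norm at most $m^{-1/2}$. Its mean has squared norm at most $S_h/m$, and its expected distance from the mean is at most $(mn\ell)^{-1/2}$. By McDiarmid's inequality, this distance is at most $C/\sqrt{mn}$. The second sum is therefore at most $2S_h/m+C/(mn)$. Combine the two bounds using $2\Lambda\eta/m\le1/4$. ∎

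By (2), the update in Algorithm 1 changes the risk by at most $\Gamma$.

Unbiased rounding alone does not suffice for a deterministic predictor, because its realized cost has a first-order term. A small update absorbs that term.

**Lemma 3 (Round).** Let $M\ge8\Lambda$ be an even integer, and let $f$ be any predictor. From $Cn\ell$ observations one can construct a deterministic predictor with at most $M$ values whose risk is, whp, at most $\mathcal L(f)+C\ell/(Mm)$.

*Proof.* First round $f$ down to a multiple of $M^{-2}$. Since $|g_x|\le1$, this costs at most $M^{-2}$.

Estimate the frequencies of the resulting values, and call $v$ *light* if $\widehat p_v\le2/m$. Fewer than $M/2$ values are not light, and we leave them unchanged. By (4), the weights $w_v=\frac15\mathbf 1\{v\text{ is light}\}$ are flat.

Take $h=1$ and $\eta=m/M$ in Lemma 2. Independently for each light $v$, round $v-\eta w_v\widehat a_v$ to a neighboring multiple of $2/M$ with mean-zero error $e_v$, and then clip. These random choices are made once. The output is deterministic and has at most $(M/2-1)+(M/2+1)=M$ values.

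By (2), the further change in risk is at most $\Gamma+\sum_{v\text{ light}}a_ve_v+4\Lambda/M^2$. Since $\sum_{v\text{ light}}a_v^2=5S_h$, Hoeffding's inequality gives
$$\sum_{v\text{ light}}a_ve_v\le\frac{C\sqrt{\ell S_h}}M\le\frac{\eta S_h}2+\frac{C\ell}{\eta M^2}.$$
Add Lemma 2 and use $\eta=m/M\le1$ and $m\le n$. ∎

## Appendix B. The terminal step

**Lemma 4 (Finish).** Let $M\ge\max\{\ell,4\}$ be an integer with $T:=k\ell M^3\le N$, and let $f$ be any predictor. From $2T$ observations one can construct a deterministic $\widetilde f$ such that, whp,
$$\mathrm{MC}(\widetilde f)\le C/M,\qquad\mathcal L(\widetilde f)\le\mathcal L(f)+C/M^2.$$

*Proof.* Let $\mathcal V=\{0,1/M,\dots,1\}$.

**Step 1: cells and confidence intervals.** Order $\mathcal X$ lexicographically. The first $T$ covariates divide it into finitely many *cells*: the observed points and the gaps they leave. Let cell $E$ have probability $p_E$ and contain $N_E$ of these observations.

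We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For intervals it implies that, whp, every interval has probability at most twice its empirical frequency plus $C\ell/T$. Thus $p_E\le C(N_E+\ell)/T$.

At an observed point $x$, let $\widehat g_x(v)$ be the mean score of its $N_x$ observations. By Hoeffding's inequality, whp $|\widehat g_x(v)-g_x(v)|\le\rho_x:=C\sqrt{\ell/N_x}$ for all such $x$ and all $v\in\mathcal V$. Let $I_x$ be the convex hull of
$$\{v\in\mathcal V:|\widehat g_x(v)|\le\rho_x+\Lambda/M\}.$$
Put $I_x=[0,1]$ if this set is empty or $x$ is unobserved.

On the event above, $I_x$ contains the zero of $g_x$, since it contains the grid points on either side of that zero. For observed $x$, monotonicity also gives $|g_x|\le2\rho_x+\Lambda/M$ throughout $I_x$.

Let $\gamma_E=\sup\{|g_x(v)|:x\in E,\ v\in I_x\}\le1$. Call $E$ *resolved* if $N_E\ge\ell M^2$. Resolved cells have $\gamma_E\le C/M$. All other cells have $\gamma_E^2\le C\ell/(N_E+\ell)$, and hence
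$$p_E\gamma_E^2\le C\ell/T=C/(kM^3).\tag{6}$$

**Step 2: a randomized predictor.** Let $\mathcal U$ consist of the functions
$$u(x,v)=h(x)\phi(v)/M\quad(h\in\mathcal H,\ \phi\in\{-1,1\}^{\mathcal V}),\qquad u_0(x,v)=\tfrac\mu{20}(v-f(x)).$$
Since $|g_x|\le1$, we have $\mu\le2$, so all these functions are bounded by $1/4$. Also $\log|\mathcal U|+\ell\le CkM$.

Process the other $T$ observations in order. At time $t$, draw $v_t$ from the kernel $Q_t(X_t)$ defined below, and set
$$z_t(u)=u(X_t,v_t)s(Y_t,v_t)-u(X_t,v_t)^2,\qquad W_t(u)=\prod_{i<t}(1+z_i(u)).$$
Let $\bar u$ be the average of $\mathcal U$ with weights proportional to $W_t$. Write $I_x=[v_-,v_+]$, and define $Q_t(x)$ by the first applicable rule:

- If $\bar u(x,v_-)\ge0$, predict $v_-$.
- If $\bar u(x,v_+)\le0$, predict $v_+$.
- Otherwise, take adjacent grid points of $I_x$ between which $\bar u(x,\cdot)$ changes sign, and mix them so that $\bar u$ has mean zero.

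In the first two cases $\bar ug_x\le0$. In the third, $\mathbb E[\bar ug_x]\le(\Lambda/M)\mathbb E|\bar u|$. In every case $\mathbb E[\bar ug_x-\bar u^2]\le\Lambda^2/(4M^2)$.

Write $\mathbb E_t$ for expectation given the past. The last bound and Jensen's inequality give
$$\mathbb E_t\sum_uW_{t+1}(u)\le\Big(1+\frac{\Lambda^2}{4M^2}\Big)\sum_uW_t(u).$$
By Markov's inequality, whp $\log W_{T+1}(u)\le CkM+CT/M^2$ for all $u$.

Next, $|z_t|\le1/2$, so $(1+z_t)^{-1}\le1-z_t+2z_t^2$. Consequently
$$W_{T+1}(u)^{-1}\exp\Big(\sum_t\mathbb E_t[z_t(u)-2z_t(u)^2]\Big)$$
has expectation at most one. Apply Markov's inequality and a union bound, and use $z_t^2\le2u^2$. For a prediction $F$ drawn from $Q(X)=T^{-1}\sum_tQ_t(X)$, we obtain whp
$$\mathbb E[u(X,F)g_X(F)-5u(X,F)^2]\le C/M^2\quad\text{for all }u\in\mathcal U.$$

The functions $h\phi/M$ give $\mathrm{MC}(F)\le C/M$. With $D^2=\mathbb E(F-f(X))^2$, the function $u_0$ gives $\mathbb E[(F-f(X))g_X(F)]\le\mu D^2/4+C/M^2$. Then (3) yields
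$$\mathcal L(F)-\mathcal L(f)\le-\tfrac\mu4D^2+C/M^2.\tag{7}$$

For each $h$, the weight $W_t(h\phi/M)$ factorizes over the coordinates of $\phi$. Hence $\bar u$ can be computed in polynomial time.

**Step 3: fixing the randomness.** Draw one independent uniform variable $U_E$ per cell. For $x\in E$, let $\widetilde f(x)$ be the $U_E$-quantile of $Q(x)$. The cells contribute independently to each calibration test and to the risk. Their mean contributions are those for $F$.

On resolved cells, $|g_x|\le C/M$ on $I_x$, and $I_x$ has length at most $C/M$. These cells change each test by at most $C/M$ and the risk by at most $C/M^2$.

An unresolved cell contributes at most $p_E\gamma_E$ in absolute value to a test. By (6), the squares of these bounds sum to at most $C/(kM^3)$. Hoeffding's inequality and a union bound over $\mathcal U$ give $\mathrm{MC}(\widetilde f)\le C/M$.

For the risk, let $\bar f(x)$ be the point of $I_x$ nearest to $f(x)$, and put
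$$Z_E=\int_E\{L_x(\widetilde f(x))-L_x(\bar f(x))\}\,d\mathbb P_X(x).$$
The integrand is at most $\gamma_E\min\{|\widetilde f-f|,\,2\gamma_E/\mu\}$ in absolute value. Over unresolved cells, (6) and Cauchy–Schwarz give $|Z_E|\le C/M^3$ and $\sum_E\mathbb EZ_E^2\le CD^2/M^3$. By Bernstein's inequality and $\ell\le M$, their sum exceeds its mean by at most
$$CD/M+C/M^2\le\tfrac\mu4D^2+C/M^2.$$
Adding (7) completes the proof. ∎

## Appendix C. Proofs of the upper bounds

### C.1 Proof of Theorem 1

There are at most $3\ell$ rounds, and each uses at most $Ckn\ell$ observations. For large $K$, the total, including the first rounding, is at most $N/2$. Now choose the constant in the hypothesis on $N$ large in terms of $K$. Then Finish uses at most $N/2$ observations, $n\ge\alpha^{-3}$, and $M_1\ge M_B$.

The running time is polynomial because $M_1\le N^{3/2}$. There are at most $N$ applications of (4) and Lemmas 1–4, so all succeed with probability at least $1-\delta$. We work on this event.

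Fix a round and drop its index. We claim that
$$\frac1{n\sqrt m}\le\frac{\alpha^2}{KM},\qquad\frac\eta m\le\frac1K,\qquad\frac\eta{mn}\le\frac{\alpha^2}{KM}.\tag{8}$$
The first inequality follows from (1). The other two are equivalent to
$$m^2\ge K^2\ell/\alpha^2,\qquad m^2n\ge K^2\ell M/\alpha^4.$$
If $m=M$, they follow from $M\ge K^2\ell/\alpha$ and $n\ge\alpha^{-3}$. If $m=n$, then (1) gives $n^2\ge K^2M/\alpha^4$ and $n^3\ge K^2M^2/\alpha^4$, and it suffices that $M\ge\ell$.

For $K\ge144$, Lemma 1 and (8) give $|\Delta_h-S_h|\le S_h/2+\alpha^2/(24M)$.

If the algorithm stops early, then $S_h\le\alpha^2/(4M)$ for every $h$. By (5), its output has $\mathrm{MC}\le\alpha$.

If it continues, the selected $h$ has $S_h\ge\alpha^2/(36M)$. For large $K$, Lemma 2 and (8) give
$$\mathcal L(f^+)-\mathcal L(f^{(b)})\le\eta\Big(-\frac{\alpha^2}{72M}+\frac{2C\alpha^2}{KM}\Big)\le-\frac K{100}\cdot\frac\ell{M_bm_b}.\tag{9}$$
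Since $M_{b+1}m_{b+1}\ge M_bm_b/4$, the next call to Round costs at most $C\ell/(M_bm_b)$. The same bound holds for Finish when $b=B$, and its output has $\mathrm{MC}\le C/M_B\le\alpha$.

These constants do not depend on $K$. For large $K$, therefore, every completed round lowers the risk. The gain (9) in round $1$ also more than covers the first rounding, which costs at most $C\ell/(M_1m_1)$. This proves (ii). In every case, the added risk is at most the bound on the cost of the first rounding, which proves (iv).

By (1), $M_1\asymp\min\{n^2\alpha^4,n^{3/2}\alpha^2\}$. Hence
$$(M_1m_1)^{-1}\le C\varepsilon_{\rm det}(n,\alpha),\qquad M_1^{-2}\le C\varepsilon_{\rm ran}(n,\alpha).$$
Substituting $n\asymp N/(k\ell^2)$ proves (i).

For (iii), treat $(X,\xi)$ as the covariate and start from
$$f^{(1)}(x,\xi)=\frac{\lfloor(M_1-1)f^{(0)}(x)+\xi\rfloor}{M_1-1}.$$
This predictor has at most $M_1$ values and conditional mean $f^{(0)}(x)$. By (2), its cost is at most $C/M_1^2$. The rest of the argument is unchanged. ∎

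### C.2 Proof of Proposition 1

Let $M$ be the largest power of two below $cN\alpha^2/\ell$. Apply Lemma 3 to $f^{(0)}$ with $n=M$. This uses at most half the data and gives a predictor $f$ at cost $C\ell/M^2$.

On each level set of $f$, use the remaining data to choose $u_v\in\{0,1/N,\dots,1\}$ minimizing the absolute empirical score. Put $b_v=|\mathbb E[s(Y,u_v)\mathbf 1\{f(X)=v\}]|$. Some grid point has population value at most $\Lambda p_v/N$. Bernstein's inequality therefore gives, whp for all $v$,
$$b_v\le\min\big\{p_v,\ C\sqrt{p_v\ell/N}+C\ell/N\big\}.$$
Thus $\sum_{v:p_v>0}b_v^2/p_v\le CM\ell/N\le\alpha^2$.

By Cauchy–Schwarz, the predictor $u_{f(x)}$ has calibration error at most $\alpha$. By (3), its risk exceeds $\mathcal L(f)$ by at most $\alpha^2/(2\mu)$. Finally, $N\alpha^3\le1$ implies $\alpha^2\le(N\alpha^2)^{-2}$. ∎

## Appendix D. Proofs of the lower bounds

### D.1 Hidden signs force predictions to move

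Let $X$ be supported on $v_j=1/4+j/(2M)$, $j=1,\dots,M$, with masses $p_j$. Given $X=v_j$, draw a sign $Z$ with mean $t_j$, and then draw $Y\sim\nu_{v_j}^Z$. We reveal $Z$ with each observation, which can only help the procedure.

The conditional mean score is $g_j=\bar g_j+t_j\dot g_j$. Here $\bar g_j$ and $\dot g_j$ are the half-sum and half-difference of the mean scores under $\nu_{v_j}^\pm$. Both are $\Lambda$-Lipschitz and bounded by one, with $\bar g_j(v_j)=0$ and $\dot g_j(v_j)=\sigma$.

For a possibly randomized prediction $F$, let $d_j^2=\mathbb E[(F-v_j)^2\mid X=v_j]$. Fix $\kappa>0$ with $\Lambda\kappa+16\kappa^2\le\sigma/2$. Call $j$ *retained* if $d_j\le\kappa/M$. This property depends only on the output.

**Lemma 5.** Fix $F$, the masses, a set $J$, and the values $t_j$ for $j\notin J$. For $j\in J$, suppose that $p_jt_j=\gamma\omega_j$, where $\gamma>0$ and the $\omega_j$ are independent signs. Suppose that at least $M/4$ indices in $J$ are retained and satisfy $|\mathbb E\omega_j|\le1/2$. If $M\ge C$, then $\mathrm{MC}(F)>\gamma\sigma M/32$ with probability at least $0.99$.

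*Proof.* The windows $V_j=(v_j-\frac1{4M},v_j+\frac1{4M})$ are disjoint. Hence $\mathrm{MC}(F)\ge R:=\sum_j|R_j|$, where $R_j=\mathbb E[\mathbf 1\{F\in V_j\}s(Y,F)]$ is an affine function of the signs.

If $j\in J$ is retained, then $\mathbb P(F\notin V_j\mid X=v_j)\le16\kappa^2$. The coefficient of $\omega_j$ in $R_j$ is therefore
$$\gamma\,\mathbb E[\mathbf 1\{F\in V_j\}\dot g_j(F)\mid X=v_j]\ge\gamma(\sigma-\Lambda\kappa-16\kappa^2)\ge\gamma\sigma/2.$$
If also $|\mathbb E\omega_j|\le1/2$, then $2\mathbb E|R_j|\ge\operatorname{Cov}(\omega_j,R_j)\ge3\gamma\sigma/8$. Thus $\mathbb ER\ge3\gamma\sigma M/64$.

Changing one sign changes $R$ by at most $2\gamma$. McDiarmid's inequality gives $\mathbb P(R\le\gamma\sigma M/32)\le e^{-cM}$. ∎

### D.2 Proof of Theorem 2

Set $\theta=400\alpha/\sigma\le1/2$, and let $A$ be a large constant. Let $\mathcal R$ be the event that at least $M/2$ indices are retained. The signs $\omega_j$ are independent and fair under every prior below. Conditioning on the sample includes conditioning on the procedure's random numbers. A valid procedure fails with probability at most $0.1$ under any prior.

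**Uniform masses.** Take $p_j=1/M$ and $t_j=\theta\omega_j$, with $M\ge AN\theta^2$. Given the sample, the signs remain independent. If $G_j$ is the sum of the observed $Z$'s at $v_j$, the posterior mean of $\omega_j$ is
$$\bar\omega_j=\tanh(G_j\operatorname{artanh}\theta),\qquad|\bar\omega_j|\le2\theta|G_j|.$$
Since $\mathbb EG_j^2\le N/M+(N\theta/M)^2$, we have $\mathbb E\bar\omega_j^2\le8/A$. With probability at least $0.99$, therefore, at most $M/4$ indices have $|\bar\omega_j|>1/2$.

When this event and $\mathcal R$ both occur, Lemma 5 with $\gamma=\theta/M$ gives $\mathrm{MC}>\alpha$ with conditional probability at least $0.99$. Validity implies
$$\mathbb P(\mathcal R)\le0.1/0.99+0.01\le0.12.\tag{10}$$

**Part (i).** Take $M=\lceil AN\theta^2\rceil$ and $D^2=M^{-1}\sum_jd_j^2$. By (3), the added risk is at least $-\theta D+\mu D^2/2$. Outside $\mathcal R$, we have $D\ge\kappa/(2M)$. If $N\alpha^3$ is small enough, then $\theta M\le\mu\kappa/8$, and the added risk is at least $\mu D^2/4\ge c/M^2$. By (10), this occurs with probability at least $0.88$. Hence $\varepsilon\ge c(N\alpha^2)^{-2}$.

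**The first term in (ii) and (iii).** Take $M=\lceil(AN\theta^2)^2\rceil$. Compare the prior above with the null distribution, in which all $t_j=0$. For independent sign vectors $\omega,\omega'$, the two laws of the sample satisfy
$$1+\chi^2=\mathbb E\big(1+\theta^2\langle\omega,\omega'\rangle/M\big)^N\le\exp\{N^2\theta^4/(2M)\}\le e^{1/(2A^2)}.$$
Their total variation distance is at most $0.01$, so $\mathcal R$ has null probability at most $0.13$. Under the null, (3) bounds the added risk below by $\frac\mu2\sum_jp_jd_j^2$. Outside $\mathcal R$ this is at least $c/M^2$. Hence $\varepsilon\ge c(N\alpha^2)^{-4}$.

**The second term in (ii).** We may assume that $N\alpha^4\ge1$; in particular, $N$ is large. Take $M=\lceil AN^{3/2}\theta^2\rceil\ge AN$.

Declare each point *heavy* independently with probability $q=10N/M$, and *light* otherwise. Give heavy points weight $1$ and light points weight $\beta=\theta N/M$. Divide by the total weight $\Omega$ to obtain the masses. With probability at least $0.999$, there are between $9N$ and $11N$ heavy points. Then $9N\le\Omega\le12N$.

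Under the null prior, all $t_j=0$. Under the signed prior, $t_j=\omega_j$ on light points and $t_j=0$ on heavy points.

Under the signed prior, condition on the sample and the heavy set. The signs are independent, and those of unobserved light points are fair. On the event just described, at most $12N\le M/4$ points are heavy or observed. Lemma 5 applies with $\gamma=\beta/\Omega\ge\theta/(12M)$, so (10) holds again.

To compare the priors, draw a Poisson$(\Omega)$ number of observations. This number is at least $N$ with probability at least $0.99$. After averaging over either prior, the pairs of counts of positive and negative $Z$'s are independent across points. Given all the counts, the observations have the same law under both priors.

At one point, the two laws agree on pairs with total at most one. On pairs with total $r\ge2$, their absolute differences sum to at most $2\beta^r/r!$. Each such pair has null probability at least $qe^{-1}2^{-r}/r!$, because the point may be heavy. The divergence at one point therefore satisfies
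$$\chi^2\le\frac{4e}q\sum_{r\ge2}\frac{(2\beta^2)^r}{r!}\le\frac{C\beta^4}q.$$
Moreover, $M\beta^4/q=\theta^4N^3/(10M^2)\le A^{-2}$. The Poisson samples are thus within $0.01$ in total variation, and samples of size $N$ are within $0.03$. Consequently $\mathcal R$ has null probability at most $0.15$.

Under the null, condition on the sample, the number of heavy points, and which observed points are heavy. The remaining heavy points form a uniformly random subset of the unobserved points. When there are at least $9N$ heavy points, this subset has size at least $8N$. Outside $\mathcal R$, at least one third of the unobserved points are not retained. Chebyshev's inequality for the hypergeometric distribution shows that
$$\mathcal E=\{\Omega\le12N\text{ and at least }N\text{ heavy points are not retained}\}$$
has null probability at least $0.8$. On $\mathcal E$, the added risk is at least $\mu\kappa^2/(24M^2)$. Hence $\varepsilon\ge cN^{-3}\alpha^{-4}$.

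**The second term in (iii).** Keep the same random masses. Set $t_j=\zeta\omega_j$ on heavy points and $t_j=0$ elsewhere, with $\zeta=0.01/\sqrt N$.

For each heavy set and each $\omega$, the sample has Kullback–Leibler divergence at most $N\zeta^2$ from the null. By Pinsker's inequality, we may draw the sample from the null, independently of $\omega$, at a cost of $0.01$ in probability.

For a deterministic output, the added risk under the perturbed distribution is at least
$$\frac\mu2\sum_jp_jd_j^2+\zeta\sum_{j\text{ heavy}}\omega_jp_jI_j,\qquad I_j=\int_{v_j}^{\widetilde f(v_j)}\dot g_j(u)\,du.\tag{11}$$
Condition on the output and the heavy set, and suppose that $\mathcal E$ holds. If some heavy point has $d_j>\sigma/\Lambda$, then by symmetry (11) is at least $c/N$ with probability at least $1/2$.

Otherwise, $|I_j|\ge\sigma d_j-\Lambda d_j^2/2\ge\sigma d_j/2$ at every heavy point. The random term in (11) then has standard deviation at least
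$$\zeta\sqrt N\cdot\frac1{12N}\cdot\frac{\sigma\kappa}{2M}=\frac c{NM}.$$
Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, it exceeds one tenth of its standard deviation with probability at least $0.16$.

The added risk is therefore at least $c/(NM)$ with probability at least $0.8\cdot0.16-0.01>0.1$. Hence $\varepsilon\ge cN^{-5/2}\alpha^{-2}$. ∎

### D.3 Proof of Corollary 1

Sufficiency follows by solving the bounds of Theorem 1 for $N$.

For necessity, a procedure can ignore extra observations, so we may increase $N$ to $\lceil\alpha^{-2}\rceil$ if it is smaller. Since $\varepsilon\le\alpha^2$, Theorem 2(i) forces $N\ge c\alpha^{-3}$. For small $\alpha$, this also shows that no increase was needed. Solving Theorem 2(ii) and (iii) for $N$ gives the other terms. ∎

## References

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM*.

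Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.

Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.

Collina, N., Lu, J., Noarov, G., and Roth, A. (2026). The sample complexity of multicalibration. arXiv:2604.21923.

Diakonikolas, I., and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *FOCS*.

Foster, D. P., and Hart, S. (2021). Forecast hedging and calibration. *Journal of Political Economy*.

Globus-Harris, I., Harrison, D., Kearns, M., Roth, A., and Sorrell, J. (2023). Multicalibration as boosting for regression. *ICML*.

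Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V., and Wieder, U. (2022). Omnipredictors. *ITCS*.

Gupta, V., Jung, C., Noarov, G., Pai, M. M., and Roth, A. (2022). Online multivalid learning: means, moments, and prediction intervals. *ITCS*.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.

Hu, L., Tian, K., and Yang, C. (2026). Optimal recalibration of an online predictor. arXiv:2607.19689.

Jung, C., Noarov, G., Ramalingam, R., and Roth, A. (2023). Batch multivalid conformal prediction. *ICLR*.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. *PNAS*.

Kuleshov, V., and Ermon, S. (2017). Estimating uncertainty online against an adversary. *AAAI*.

Kumar, A., Liang, P., and Ma, T. (2019). Verified uncertainty calibration. *NeurIPS*.

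Lee, D., Huang, X., Hassani, H., and Dobriban, E. (2023). T-Cal: an optimal test for the calibration of predictive models. *JMLR*.

Li, X., and Yang, C. (2026). Recalibrating many questions with few labels: minimax rates and identification limits. arXiv:2610.18488.

Noarov, G., and Roth, A. (2026). Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.

Okoroafor, P. (2026). The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363.

Okoroafor, P., Kleinberg, R., and Sun, W. (2024). Faster recalibration of an online predictor via approachability. *AISTATS*.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*.

Sun, Z., Song, D., and Hero, A. (2023). Minimum-risk recalibration of classifiers. *NeurIPS*.

Ye, H., and Li, H. (2026). Multicalibration boosting: theory, convergence, and transferability. arXiv:2605.24364.
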